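\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\qs}{q^{\star}_{\theta}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Limits of Sure Screening for High-dimensional Settings with Dependent Groups of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a regression problem in which the covariates form $\kappa$ known groups, with arbitrary dependence within and between the groups. We study how short a list of groups can be if it must contain every active group with a given probability, uniformly over an arbitrary parameter class. The answer is the exponential of a maximal posterior entropy, and it hardly depends on the probability required. For independent observations with a known covariate distribution and bounded likelihood ratios, this holds up to a factor $1\pm\epsilon$ in the sample size $n$, once $\epsilon^{2}n\geq 8\log\log\kappa$. The accompanying factor in the list size is free of $n$, the dimension, the sparsity and the dependence. Versions with additional logarithmic terms allow unbounded likelihood ratios. In the normal linear model with known variance, the result holds for every design matrix, with the factor $1\pm\epsilon$ placed on the error variance. The same theorems determine the best group probabilities for a group informed stochastic search. For finite parameter classes, these are subsample or noise averages of a least favourable posterior. The main tool is a reverse hypercontractive inequality for subsampling. The entropy is evaluated in closed form for nested equicorrelated designs with one active covariate.
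\end{abstract}

\section{Introduction}\label{sec:Intro}

Consider a regression problem with $n$ observations and $p\gg n$ covariates, which are partitioned into $\kappa$ known groups. A few of the groups are active, in the sense that they contain covariates which affect the response. A screening rule returns a list of groups, and it has the sure screening property if the list contains all the active groups with high probability. The question studied here is how short such a list can be.

Many screening rules are available, starting with sure independence screening \citep{FL}. Some are designed for correlated covariates \citep{WL}, and some for groups \citep{BM}. Their guarantees are sufficient conditions for one particular statistic, and these conditions restrict the dependence among the covariates.

Our starting point is the work of \cite{ADM}. They turn the data into a probability vector $(q_{1},\ldots,q_{\kappa})$ on the groups and use it in two ways: for screening (GSIS), and as the proposal distribution of a stochastic search (GiVSA). Their bound on the mixing time involves the reciprocal of the smallest probability given to an active group. They take $q_{k}$ proportional to the squared projection of the response on the $k$-th group, divided by a power of the group size, and analyse it when the active covariates are nearly uncorrelated with the other groups. This leaves open how large that smallest probability can be made, which vector achieves it, and what happens when the groups are dependent.

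Limits with exact constants are known for selection problems with special structure. These include sequence models \citep{ACR,BMNT}, independent covariates \citep{GJWY,SC,RXZ}, and Gram matrices which can be made sparse \citep{KJF}. Under more general dependence, or with sparsity at two levels, the known conditions hold up to constant or logarithmic factors over classes of designs \citep{Wainwright,GA,LLZY}. Recent work on arbitrary sets of Gaussian means concerns detection against a single null distribution \citep{APV,Blocks}; the second of these papers also uses Gaussian reverse hypercontractivity. With dependent groups there is no single null distribution, because the unknown effects of the other groups are nuisance parameters.

The general tool for lower bounds is Fano's inequality. It rules out only success probabilities close to one, and it does not produce a procedure. \cite{LvHV} strengthened it by reverse hypercontractivity, with a remainder of order $\sqrt{n}$. This remainder exceeds $\log\kappa$ whenever $p$ is polynomial in $n$. Abrupt transitions in the success probability are known for the decoding of linear codes \citep{TZ}, where the proof uses the symmetry of the code and the channel.

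In this article we show that an entropy of the type in Fano's inequality gives the answer in both directions. Let $N(n,\delta)$ be the smallest list size with which all active groups are retained with probability at least $\delta$, uniformly over the parameter class. Let $H(n)$ be the largest conditional entropy, given the data, of the index of an active group. The maximum is over priors on the class and over ways of choosing that group after the data are seen. Suppose that the likelihood ratios of a single observation are at most $e^{L}$, where $L\geq1$. Then, for $0<\delta\leq1/2$, $0<\epsilon<1$ and $\epsilon^{2}n\geq8\log\log\kappa$,
\begin{equation}\label{eqn:intro}
\Big(\frac{\delta}{3}\Big)^{24L/\epsilon}e^{H((1+\epsilon)n)}\leq N(n,\delta)\leq N(n,1-\delta)\leq\Big(\frac{3}{\delta}\Big)^{24L/\epsilon}e^{H((1-\epsilon)n)}.
\end{equation}
The covariate distribution is treated as known. It is otherwise arbitrary, and so are the group sizes, the sparsity and the form of the regression function. Section \ref{sec:Main} gives (\ref{eqn:intro}) in a stronger form, which applies to group probability vectors and allows unbounded likelihood ratios. It also gives a companion result for the normal linear model with known variance and any design matrix.

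The proof uses two ideas. The first is that averaging a group probability vector over large subsamples converts a bound on its expected logarithm into an exponential tail bound. This is a form of reverse hypercontractivity. The usual form for product measures \citep{MOS} resamples from the true distribution, which a statistician cannot do. We prove a version for the deletion of observations, valid when no single observation has much influence. The second idea is that the optimal vector has this stability, because it solves a load balancing problem which is monotone in the posterior weights.

Section \ref{sec:Model} describes the model and defines the entropy. Section \ref{sec:Linear} evaluates it for nested designs and discusses GSIS and GiVSA, and Section \ref{sec:Discuss} lists the limitations. The theorems are proved in the Appendix (Section \ref{sec:App}) and the lemmas in the Supplement (Section \ref{sec:Supp}).

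\subsection{Notations}
\begin{enumerate}
\item Logarithms are natural, and $H(J\mid\mD)$ is the conditional Shannon entropy of $J$ given $\mD$.
\item For a random variable $U\geq0$, $\|U\|_{a}=(EU^{a})^{1/a}$ if $a\neq0$, and $\|U\|_{0}=\exp(E\log U)$. Further, $\Ent(U)=E(U\log U)-EU\log EU$.
\item A sample size which is not an integer is rounded down.
\end{enumerate}

\section{The Regression Model and the Group Probabilities}\label{sec:Model}

Let $\Theta$ be an arbitrary set of parameter values. Under $\theta\in\Theta$, the data $\mD$ consist of $n$ independent copies of $z=(\bx,y)$. The distribution of $\bx$ is the same for every $\theta$, and $y$ given $\bx$ has a positive density, written $f_{\theta}(z)$, with respect to a fixed $\sigma$-finite measure.

Each $\theta$ has a non-empty set $\mA(\theta)\subseteq\{1,\ldots,\kappa\}$ of active groups, where $\kappa\geq2$. In a linear model this may be the set of groups with a non-zero coefficient, or the set of groups whose effect exceeds a given size. The results hold for any such map.

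\paragraph{Group probabilities and lists.} A \emph{rule} is a probability vector $q=(q_{1},\ldots,q_{\kappa})$ computed from the data, possibly with independent randomization. Its quality is measured by
$$\qs=\min_{k\in\mA(\theta)}q_{k}.$$
Thus $1/\qs$ is the mean number of draws from $q$ needed to meet the least favoured active group.

Let $N(n,\delta)$ be the smallest $N$ for which some randomized list of at most $N$ groups contains $\mA(\theta)$ with probability at least $\delta$, for every $\theta$. Rules and lists are related in both directions. The list $\{k:q_{k}\geq1/N\}$ has at most $N$ members, and it contains $\mA(\theta)$ exactly when $\qs\geq1/N$. Conversely, the uniform distribution on a successful list of size at most $N$ has $\qs\geq1/N$.

\paragraph{The screening entropy.} Let $\pi$ be a finitely supported prior on $\Theta$. Draw $\theta$ from $\pi$, and then draw $\mD$ under $\theta$. A \emph{selection} is a random index $J\in\mA(\theta)$, whose distribution may depend on both $\theta$ and $\mD$. Define
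\begin{equation}\label{eqn:H}
H_{\pi}(n)=\sup_{J}H(J\mid\mD),\qquad H(n)=\sup_{\pi}H_{\pi}(n).
\end{equation}
We call $H(n)$ the \emph{screening entropy}. We write $H^{\circ}(n)$ for the smaller quantity obtained when $J$ must be independent of $\mD$ given $\theta$.

One may wish to demand more of a rule at easy parameter values than at hard ones. For a \emph{budget} $w:\Theta\to[0,\infty)$, which specifies a target for $\log(1/\qs)$ at each $\theta$, define
$$H^{w}(n)=\sup_{\pi}\{H_{\pi}(n)-E_{\pi}w(\theta)\}.$$
A prior attaining this supremum is called \emph{least favourable}. The choice $w=0$ gives $H(n)$.

\paragraph{The balanced posterior.} Suppose that $\Theta$ is finite, and let $m=(m_{\theta})$ be non-negative weights. An \emph{allocation} splits each $m_{\theta}$ among the groups in $\mA(\theta)$, and the \emph{load} of a group is the total it receives. The allocation is \emph{balanced} if each $\theta$ gives weight only to those groups in $\mA(\theta)$ whose load is smallest.

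\begin{lemma}\label{lm:balance}
Let $\Theta$ be finite.
\begin{enumerate}
\item[(a)] Balanced allocations exist, and all of them have the same load vector $\ell(m)$. The map $m\mapsto\ell(m)$ is continuous, positively homogeneous and coordinatewise non-decreasing.
\item[(b)] For any prior $\pi$, the rule $q=\ell(\pi(\cdot\mid\mD))$ minimizes the Bayes risk $E\log(1/\qs)$, and the minimum equals $H_{\pi}$.
\end{enumerate}
\end{lemma}

We call this rule the \emph{balanced posterior}. If every $\mA(\theta)$ is a singleton, it is the vector of posterior inclusion probabilities of the groups. Part (b) holds for any data whose distribution is indexed by $\theta$. It shows that $H_{\pi}(n)$ is concave in $\pi$ and non-increasing in $n$.

The ingredients of Lemma \ref{lm:balance} are known, and we include a proof for completeness. Balanced allocations were studied by \cite{Fujishige} and \cite{Hajek}. The maximal entropy of a selection from a random set appears in \cite{HK}, and the duality between maximal entropy and logarithmic loss is treated by \cite{GD}.

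\section{Sharp Limits of Group Screening}\label{sec:Main}

\subsection{Setup and Assumptions}

We need one of the following two assumptions. Each limits the evidence carried by a single observation.

\begin{enumerate}
\item[(A1)] There are a number $L\geq1$ and a measurable function $\Lambda$ such that $f_{\theta}(z)\leq e^{\Lambda(z)}f_{\theta'}(z)$ for all $\theta,\theta',z$, and
$$nP_{\theta}\{\Lambda(z)>(1+u)L\}\leq e^{-u}\quad\mbox{for all }\theta\mbox{ and all }u\geq0.$$
\item[(A2)] There is a number $v\geq1$ such that $E_{\theta}\{f_{\theta}(z)/f_{\theta'}(z)\}^{1/v}\leq e$ for all $\theta,\theta'$. In this case we put $L=2v\log(en)$.
\end{enumerate}

Assumption (A1) holds whenever all likelihood ratios are at most $e^{L}$. The next lemma lists some common models which are covered.

\begin{lemma}\label{lm:models}
\begin{enumerate}
\item[(a)] If $y$ is binary and all its conditional probabilities are at least $e^{-L}$, where $L\geq1$, then (A1) holds.
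\item[(b)] In the normal linear model with known variance $\sigma^{2}$, suppose that $|\bx'\bbeta|\leq b\sigma$ for all possible $\bx$ and $\bbeta$. Then (A1) holds with $L=1+3b^{2}+2b\sqrt{2\log(en)}$.
\item[(c)] Suppose that $E\exp\{(\bx'\bbeta)^{2}/K^{2}\}\leq2$ for all possible $\bbeta$. Then (A2) holds in the logistic model, and in the normal linear model with unknown $\sigma\in[\sigma_{0},\sigma_{1}]\subset(0,\infty)$, with $v$ depending only on $K$, $\sigma_{0}$ and $\sigma_{1}$.
\end{enumerate}
\end{lemma}

\subsection{Main Result on the Sample Size}

\begin{theorem}\label{thm:main}
Suppose that (A1) holds, or that (A2) holds and every $\mA(\theta)$ is a singleton. Let $0<\epsilon<1$ satisfy $\epsilon^{2}n\geq8\log\log\kappa$, and let $w$ be any budget.
\begin{enumerate}
\item[(a)] There is a rule based on $n$ observations such that, for all $\theta\in\Theta$ and all real $u$,
$$P_{\theta}\left\{\log(1/\qs)\geq w(\theta)+H^{w}((1-\epsilon)n)+u\right\}\leq3\exp\{-\epsilon u/(24L)\}.$$
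If $\Theta$ is finite, the rule is an average, over random subsamples, of the balanced posterior under a prior which is least favourable for a binomial sample size with mean $e^{-\epsilon/3}n$.
\item[(b)] Every rule based on $n$ observations satisfies, for all real $u$,
$$\inf_{\theta\in\Theta}P_{\theta}\left\{\log(1/\qs)\leq w(\theta)+H^{w}((1+\epsilon)n)-u\right\}\leq3\exp\{-\epsilon u/(24L)\}.$$
\end{enumerate}
\end{theorem}

\begin{corollary}[Sure screening]\label{cor:list}
Let $0<\delta\leq1/2$, and let $\epsilon$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] Under (A1), the inequalities (\ref{eqn:intro}) hold.
\item[(b)] Under (A2), if $|\mA(\theta)|\leq s$ for all $\theta$, then (\ref{eqn:intro}) holds with $H^{\circ}$ in place of $H$, and with $3s/\delta$ in place of $3/\delta$ on the right.
\item[(c)] Consider a sequence of problems satisfying (A1), with $\kappa\to\infty$, $L=o(\log\kappa)$ and $\log\log\kappa=o(n)$. Fix $\epsilon,c\in(0,1)$. If $\limsup H((1-\epsilon)n)/\log\kappa<c$, then some list of at most $\kappa^{c}$ groups contains $\mA(\theta)$ with probability tending to one, uniformly in $\theta$. If $\liminf H((1+\epsilon)n)/\log\kappa>c$, then for every such list the infimum over $\theta$ of this probability tends to zero. In the setting of (b), the same holds with $H^{\circ}$, provided $L\log(2s)=o(\log\kappa)$.
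\end{enumerate}
\end{corollary}

The proofs are given in Section \ref{sec:ProofMain}.

\begin{remark}
When $\kappa$ grows as a power of $n$, part (c) covers the normal linear model of Lemma \ref{lm:models}(b) with $b=o(\sqrt{\log n})$, for any number of active groups. When $\log\kappa\gg(\log n)^{2}$, as in the ultrahigh-dimensional setting of \cite{FL}, it covers the models of Lemma \ref{lm:models}(c) with fixed $K,\sigma_{0},\sigma_{1}$ and $s\leq n$. No eigenvalue or incoherence condition is needed in either case.
\end{remark}

\begin{remark}
With a general budget, Theorem \ref{thm:main} describes what is possible in the way of adaptation. Up to the slack in the theorem, one rule achieves $1/\qs\leq e^{w(\theta)}$ at every $\theta$ if and only if $H(J\mid\mD)\leq E_{\pi}w(\theta)$ for every prior and every selection. The labels $1,\ldots,\kappa$ also need not be groups. If they index the models, and $\mA(\theta)$ consists of the true model, then $N$ is the size of the smallest confidence set for that model.
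\end{remark}

\begin{remark}
The condition $L=o(\log\kappa)$ cannot be relaxed to $L=O(\log\kappa)$. Let $\Theta=\{1,\ldots,\kappa\}$ and $\mA(\theta)=\{\theta\}$. Let $y=0$ with probability $1-1/n_{0}$. Otherwise, let $y$ equal $\theta$ with probability $1-1/\kappa$, and be uniform on $\Theta$ with probability $1/\kappa$. All likelihood ratios are at most $\kappa^{2}$. If $n/n_{0}\to t$ and $n_{0},\kappa\to\infty$, then the best success probability tends to $1-e^{-t}$ for every list size between $1$ and $o(\kappa)$. There is no abrupt transition here, because one observation decides the matter. This parallels the role of local obstructions in the theory of \cite{Friedgut}.
\end{remark}

\subsection{The Normal Linear Model with an Arbitrary Design}

For normal errors, no assumption on likelihood ratios is needed if we vary the error variance instead of the sample size. Let $\bX$ be any fixed $n\times p$ matrix, and let $\by\sim N(\bX\bbeta,\sigma^{2}{\bf I})$ with $\sigma^{2}$ known. The parameter $\theta=\bbeta$ ranges over any subset $\Theta$ of $\mathbb{R}^{p}$. A random design is treated by conditioning on it. Define $H_{\bX}(\sigma^{2})$, $H^{w}_{\bX}(\sigma^{2})$ and $N_{\bX}(\sigma^{2},\delta)$ as before, with $\mD=\by$.

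\begin{theorem}\label{thm:normal}
Let $\bX$, $\Theta$ and the budget $w$ be arbitrary, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] There is a rule such that, for all $\theta\in\Theta$ and all real $u$,
$$P_{\theta}\left\{\log(1/\qs)\geq w(\theta)+H^{w}_{\bX}((1+\epsilon)\sigma^{2})+u\right\}\leq e^{-\epsilon u}.$$
If $\Theta$ is finite, the rule is the least favourable balanced posterior for variance $(1+\epsilon)\sigma^{2}$, evaluated at $\by+\sqrt{\epsilon}\,\sigma{\bf Z}$ and averaged over ${\bf Z}\sim N({\bf 0},{\bf I})$.
\item[(b)] Every rule satisfies, for all real $u$,
$$\inf_{\theta\in\Theta}P_{\theta}\left\{\log(1/\qs)\leq w(\theta)+H^{w}_{\bX}((1-\epsilon)\sigma^{2})-u\right\}\leq e^{-\epsilon u}.$$
\end{enumerate}
In particular, for $0<\delta\leq1/2$,
$$\delta^{1/\epsilon}e^{H_{\bX}((1-\epsilon)\sigma^{2})}\leq N_{\bX}(\sigma^{2},\delta)\leq N_{\bX}(\sigma^{2},1-\delta)\leq\delta^{-1/\epsilon}e^{H_{\bX}((1+\epsilon)\sigma^{2})}.$$
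\end{theorem}

The proof is given in Section \ref{sec:ProofNormal}.

\begin{remark}
Averaging over perturbed data is the idea behind subagging \citep{BY}, stability selection \citep{MB} and bagged posteriors \citep{HM}. Theorems \ref{thm:main} and \ref{thm:normal} give it a minimax justification. When applied to the right posterior, a small perturbation yields a rule which no other rule can improve upon uniformly, beyond the stated slack.
\end{remark}

\section{Group Information in the Normal Linear Model}\label{sec:Linear}

The screening entropy is defined through expectations, so it can be bounded without tail estimates. We first show that it is insensitive to small entrywise changes of the Gram matrix.

\begin{theorem}\label{thm:gram}
For any two design matrices $\bX$ and $\widetilde{\bX}$ with $p$ columns, and any $\Theta$ and $w$,
$$\big|H^{w}_{\bX}(\sigma^{2})-H^{w}_{\widetilde{\bX}}(\sigma^{2})\big|\leq\sigma^{-2}\sup_{\bbeta_{1},\bbeta_{2}\in\Theta}\big|\bbeta_{1}'(\bX'\bX-\widetilde{\bX}'\widetilde{\bX})\bbeta_{2}\big|.$$
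\end{theorem}

Suppose that the rows of $\bX$ are independent, with mean zero, covariance $\Sg$ and uniformly sub-Gaussian entries, and that $\log p=o(n)$. By Bernstein's inequality, the largest entry of $|\bX'\bX-n\Sg|$ is $O_{P}(\sqrt{n\log p})$. Let every $\bbeta\in\Theta$ have at most $s$ non-zero coefficients, each of order at most $\sigma\sqrt{\log p/n}$, where $s^{4}\log p=o(n)$. Then $\bX$ may be replaced by $\sqrt{n}\,\Sg^{1/2}$ at a cost of $o_{P}(\log p)$ in the entropy, whatever the eigenvalues of $\Sg$ are.

\paragraph{Nested designs.} Take nested partitions of the covariates at levels $0,1,\ldots,h$. All cells at level $i$ have size $d_{i}$, with $d_{0}=1$ and $d_{h}=p$. Two covariates have correlation $\rho_{i}$ if $i$ is the first level at which they share a cell, where $1=\rho_{0}\geq\cdots\geq\rho_{h}\geq0$. The variances equal one, and the groups are the cells at some level $g<h$.

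\begin{theorem}\label{thm:nested}
Let the rows of $\bX$ be as above, with a nested covariance matrix and $h$ fixed. Let $\Theta$ consist of the $p$ vectors having one coefficient equal to $b>0$ and the others zero. Put $\tau^{2}=nb^{2}/\sigma^{2}$ and $c_{i}=\log d_{i}-\tau^{2}(1-\rho_{i})/2$. If $p\to\infty$, $\log p=o(n)$ and $\tau^{2}=O(\log p)$, then for every fixed $\delta\in(0,1)$ both $H_{\bX}(\sigma^{2})$ and $\log N_{\bX}(\sigma^{2},\delta)$ equal
$$\max_{0\leq i\leq h}c_{i}-\max_{0\leq i\leq g}c_{i}+o_{P}(\log p).$$
\end{theorem}

Theorems \ref{thm:gram} and \ref{thm:nested} are proved in Section \ref{sec:ProofEval}. For groups of size $d$, with correlation $\rho_{1}$ within groups and $\rho_{2}$ between groups, the leading term is the positive part of
$$\log\kappa-\max\left\{\frac{\tau^{2}(\rho_{1}-\rho_{2})}{2},\ \frac{\tau^{2}(1-\rho_{2})}{2}-\log d\right\}.$$
The first term in the maximum is the evidence carried by the common factor of the group. The second is the evidence carried by the active covariate, less the cost of locating it within the group.

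\begin{remark}[Comparison with GSIS]
In this example, let the rows be normal, with $\rho_{2}=0$, $\rho_{1}<1$ and $d\leq n/2$. GSIS ranks the groups by the fraction of $\|\by\|^{2}$ that each explains. For inactive groups these fractions are independent $\mathrm{Beta}(d/2,(n-d)/2)$ variables, independent of that of the active group. The latter is a noncentral version with noncentrality $O_{P}(\tau^{2})$, and its total variation distance from the central law vanishes when $\tau^{2}=o(\sqrt{d})$. Hence, if $\tau^{2}=2\log p$ and $d\gg(\log p)^{2}$, the GSIS rank of the active group is asymptotically uniform, although a list of $p^{o(1)}$ groups suffices.
\end{remark}

\begin{remark}[Implication for GiVSA]
In one step, GiVSA proposes a covariate from the $k$-th group with probability at most $q_{k}$. Suppose that its target gives mass at least $3/4$ to models which meet every active group. Starting from a model that misses the least favoured active group, we see that the $1/4$-mixing time is at least $1/(2\qs)$. Theorem \ref{thm:normal}(b) therefore limits the gain available from any choice of group probabilities, on any design. Part (a) optimizes the factor $1/\qs$ in the upper bound of \citet[Theorem 4]{ADM}. Averaging that rule with the uniform vector costs a factor of two and gives every group probability at least $1/(2\kappa)$.
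\end{remark}

\section{Discussion}\label{sec:Discuss}

Under the assumptions of Section \ref{sec:Main}, one entropy governs the shortest sure screening list, the best group probabilities and the scope for adaptation. Raising the success probability from $\delta$ to $1-\delta$ costs only a small fraction of additional data, together with an explicit factor in the list size.

The results have several limitations. The entropy is a concave maximization over priors, and we have a closed form only in the setting of Theorem \ref{thm:nested}. The optimal rule depends on $\Theta$ and, in Theorem \ref{thm:main}, on the covariate distribution. We do not claim that it can be computed in polynomial time. Finally, because of the factor in the list size, the results do not locate the threshold for selecting the active groups with no error at all. It would be useful to know for which designs a standard prior, such as the $g$-prior, can replace the least favourable one.

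\section{Appendix}\label{sec:App}

The proofs use three further lemmas. The first two apply to any data whose densities $f_{\theta}(\mD)$, with respect to a common measure, are positive. Norms of $\qs$ are always taken under $P_{\theta}$, and we abbreviate $w(\theta)$ to $w$.

For $0\leq a\leq1/2$, a \emph{Bayes rule of order $a$} is a rule with $q_{k}\propto\ell_{k}(m)^{1/(1-a)}$, where $m_{\theta}=\nu_{\theta}f_{\theta}(\mD)$ for fixed weights $\nu_{\theta}\geq0$, not all zero.

\begin{lemma}\label{lm:maximin}
If $\Theta$ is finite and $0\leq a\leq1/2$, then $\min_{\theta}\|e^{w}\qs\|_{a}$ is maximized over all rules by a Bayes rule of order $a$. For $a=0$, this rule is a least favourable balanced posterior, and the maximum is $\exp(-H^{w})$.
\end{lemma}

\begin{lemma}\label{lm:compact}
Let $a>0$ and finite constants $C_{\theta}$ be given. Suppose that for every finite subset of $\Theta$ some rule satisfies $E_{\theta}(\qs)^{-a}\leq C_{\theta}$ on that subset. Then some rule satisfies these bounds on all of $\Theta$.
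\end{lemma}

The third lemma is the inequality for subsampling. Let $P$ be the law of one observation. A \emph{sample of rate $\alpha$} is a vector $\omega$ with $4n$ independent entries. Each entry is drawn from $P$ with probability $\alpha$, and is a blank $*$ otherwise. Let $\omega^{i,z}$ and $\omega^{i,*}$ denote $\omega$ with its $i$-th entry replaced by $z$ and by $*$, respectively. Let $T_{t}\psi(\omega)$ be the mean of $\psi$ after each entry of $\omega$ is independently made blank with probability $1-e^{-t}$. This operation turns rate $\alpha e^{t}$ into rate $\alpha$, and it does not involve $P$.

\begin{lemma}\label{lm:sub}
Let $\psi\geq0$ be bounded, and let $M\geq1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\psi(\omega^{i,z})\leq e^{\Gamma(z)}\psi(\omega^{i,*})$ for all $i,\omega,z$, where $\Gamma\geq0$ and $nP\{\Gamma>(1+u)M\}\leq e^{-u}$ for all $u\geq0$.
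\item[(ii)] $\int\psi(\omega^{i,z})P(dz)\leq e\,\psi(\omega^{i,*})$ for all $i,\omega$, and $M=\log(en)$.
\end{enumerate}
Let $0<t\leq1$, $\alpha e^{t}\leq1/2$ and $c=t/(4M)$. Then
$$\|T_{t}\psi\|_{-c}\geq e^{-7Mt}\|\psi\|_{0}\qquad\mbox{and}\qquad\|T_{t}\psi\|_{0}\geq e^{-7Mt}\|\psi\|_{c},$$
where the norms of $T_{t}\psi$ are taken at rate $\alpha e^{t}$, and those of $\psi$ at rate $\alpha$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:list}}\label{sec:ProofMain}

Put $t=\epsilon/3$ and $a=t/(8L)=\epsilon/(24L)$. Since $a\leq1/24$ and $14aLt=7t^{2}/4\leq7/36$, we have
\begin{equation}\label{eqn:const}
2\exp\{a(1+14Lt)\}\leq3.
\end{equation}

\noindent{\bf Step 1: Bayes rules are stable.} Let $\Theta$ be finite, and let $q$ be a Bayes rule of order at most $1/2$ for a sample of some rate. Thus $q_{k}\propto\ell_{k}(m)^{\gamma}$ with $1\leq\gamma\leq2$, and $m_{\theta}$ is $\nu_{\theta}$ times the product of $f_{\theta}$ over the non-blank entries. Put $(\lambda,M)=(1,2L)$ under (A1), and $(\lambda,M)=(1/(4v),\log(en))$ under (A2). In both cases $M/\lambda=2L$. Fix $\theta$. We claim that $\psi=(e^{w}\qs)^{\lambda}$ satisfies the hypothesis of Lemma \ref{lm:sub} with $P=P_{\theta}$.

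Under (A1), filling a blank with $z$ multiplies all the weights by factors in a common interval $[A,Ae^{\Lambda(z)}]$. By Lemma \ref{lm:balance}(a), the same is true of all the loads. Hence each $q_{k}$ is multiplied by at most $e^{2\Lambda(z)}$, and (i) holds with $\Gamma=2\Lambda$.

Under (A2), the active sets are singletons, so each load is a sum of weights. Filling a blank with $z$ multiplies $\ell_{k}$ by $\bar f_{k}(z)$, where $\bar f_{k}$ is a mixture of the densities in the model. Put $\bar f=\sum_{j}q_{j}\bar f_{j}$. By Jensen's inequality, $q_{k}$ is multiplied by
$$\frac{\bar f_{k}(z)^{\gamma}}{\sum_{j}q_{j}\bar f_{j}(z)^{\gamma}}\leq\left\{\frac{\bar f_{k}(z)}{\bar f(z)}\right\}^{\gamma}.$$
As $2\gamma\lambda\leq1/v\leq1$, we have $E_{\theta}(\bar f_{k}/f_{\theta})^{2\gamma\lambda}\leq1$. The convexity of negative powers and (A2) give $E_{\theta}(f_{\theta}/\bar f)^{2\gamma\lambda}\leq e$. By the Cauchy--Schwarz inequality, $E_{\theta}(\bar f_{k}/\bar f)^{\gamma\lambda}\leq\sqrt{e}$, and (ii) holds.

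Now put $\tilde q=T_{t}q$, which is a rule and does not depend on $\theta$. By concavity, $T_{t}\psi\leq(e^{w}\tilde q^{\star}_{\theta})^{\lambda}$. Since $\lambda t/(4M)=a$, Lemma \ref{lm:sub} gives, for every $\theta$,
\begin{equation}\label{eqn:key}
\|e^{w}\tilde q^{\star}_{\theta}\|_{-a}\geq e^{-14Lt}\|e^{w}\qs\|_{0},\qquad\|e^{w}\tilde q^{\star}_{\theta}\|_{0}\geq e^{-14Lt}\|e^{w}\qs\|_{a}.
\end{equation}
Here $q$ is evaluated at rate $\alpha$, and $\tilde q$ at rate $\alpha e^{t}\leq1/2$.

\medskip
\noindent{\bf Step 2: Random and fixed sample sizes.} The number $B$ of non-blank entries is $\mathrm{Binomial}(4n,\alpha)$, and by Lemma \ref{lm:balance}(b) the entropy of a prior $\pi$ at rate $\alpha$ is $EH_{\pi}(B)$. For $\alpha=e^{\pm t}/4$, we have $|EB-n|\leq\epsilon n/2$. By Hoeffding's inequality, each of the events $B<(1-\epsilon)n$ and $B>(1+\epsilon)n$ has probability at most $\exp(-\epsilon^{2}n/8)\leq1/\log\kappa$. As $H_{\pi}$ is non-increasing with values in $[0,\log\kappa]$, at both rates
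\begin{equation}\label{eqn:derand}
H_{\pi}((1+\epsilon)n)-1\leq EH_{\pi}(B)\leq H_{\pi}((1-\epsilon)n)+1.
\end{equation}
For $\alpha=1/4$, the mean $n$ of $B$ is an integer and hence a median \citep{KB}. So each of the events $B\leq n$ and $B\geq n$ has probability at least $1/2$.

\medskip
\noindent{\bf Step 3: Proof of part (a).} Write $H_{-}=H^{w}((1-\epsilon)n)$, and fix a finite subset of $\Theta$. Let $q$ be the rule of Lemma \ref{lm:maximin} of order $0$ for this subset, at rate $e^{-t}/4$. By (\ref{eqn:derand}), $\|e^{w}\qs\|_{0}\geq\exp(-H_{-}-1)$ on the subset. The first inequality in (\ref{eqn:key}) then gives, at rate $1/4$,
$$E_{\theta}(e^{w}\tilde q^{\star}_{\theta})^{-a}\leq\exp\{a(H_{-}+1+14Lt)\}.$$
Conditioning on $B\leq n$ at most doubles this bound.

The conditioned sample can be generated from $n$ observations. One draws the non-blank positions from their conditional law, and fills them with a random subsample of the data. Let $\hat q$ be the mean of $\tilde q$ over this randomization. The map $q\mapsto(\qs)^{-a}$ is convex, so (\ref{eqn:const}) yields
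$$E_{\theta}(e^{w}\hat q^{\star}_{\theta})^{-a}\leq3e^{aH_{-}}.$$
For finite $\Theta$, this $\hat q$ is the rule described in the theorem. For general $\Theta$, Lemma \ref{lm:compact} supplies a rule with the same bound at every $\theta$. Markov's inequality proves part (a).

\medskip
\noindent{\bf Step 4: Proof of part (b).} Write $H_{+}=H^{w}((1+\epsilon)n)$. Let $\delta$ be the infimum in part (b) for a given rule, and assume $\delta>0$. At rate $1/4$, apply this rule to the first $n$ non-blank entries if $B\geq n$, and use the uniform vector otherwise. The resulting rule satisfies
$$E_{\theta}(e^{w}\qs)^{a}\geq(\delta/2)\exp\{a(u-H_{+})\}\quad\mbox{for all }\theta.$$
Fix a finitely supported prior $\pi$. By Lemma \ref{lm:maximin}, some Bayes rule $q$ of order $a$ satisfies the same bound on the support of $\pi$. The second inequality in (\ref{eqn:key}) shows that on this support, at rate $e^{t}/4$,
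$$E_{\theta}\log(1/\tilde q^{\star}_{\theta})-w(\theta)\leq H_{+}-u+a^{-1}\log(2/\delta)+14Lt.$$
By Lemma \ref{lm:balance}(b) and (\ref{eqn:derand}), the $\pi$-average of the left side is at least $H_{\pi}((1+\epsilon)n)-E_{\pi}w-1$. Taking the supremum over $\pi$, we obtain $u\leq a^{-1}\log(2/\delta)+1+14Lt$. By (\ref{eqn:const}), $\delta\leq3e^{-au}$. \qed

\begin{proof}[Proof of Corollary \ref{cor:list}]
Take $w=0$. For the upper bound in (a), use Theorem \ref{thm:main}(a) with $u=a^{-1}\log(3/\delta)$, and keep the groups with $q_{k}\geq\exp(-H_{-}-u)$. For the lower bound, take a list of at most $N$ groups with success probability at least $\delta$; we may assume that it is never empty. Apply Theorem \ref{thm:main}(b) to the uniform vector on this list, with $u=H_{+}-\log N$.

For (b), apply the theorem to the parameter set $\{(\theta,k):k\in\mA(\theta)\}$, in which $(\theta,k)$ has density $f_{\theta}$ and active set $\{k\}$. Its screening entropy is $H^{\circ}$. A list containing $\mA(\theta)$ contains each of its members, which gives the lower bound. A union bound over $k\in\mA(\theta)$ gives the upper bound.

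For (c), the factors multiplying the exponentials in (a) and (b) are $\kappa^{o(1)}$ for every fixed $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}\label{sec:ProofNormal}

We use the following theorem of \cite{Borell}. Let ${\bf Z}$ be a standard normal vector, let $\psi\geq0$, and put $U_{\varrho}\psi({\bf z})=E\psi(\varrho{\bf z}+\sqrt{1-\varrho^{2}}\,{\bf Z})$. If $a_{1}\leq a_{2}<1$ and $\varrho^{2}\leq(1-a_{2})/(1-a_{1})$, then $\|U_{\varrho}\psi({\bf Z})\|_{a_{1}}\geq\|\psi({\bf Z})\|_{a_{2}}$.

Let $\sigma_{1}<\sigma_{2}$. For a non-randomized rule $q$, put $\tilde q(\by)=Eq(\by+\sqrt{\sigma_{2}^{2}-\sigma_{1}^{2}}\,{\bf Z})$. Take $\psi({\bf z})=e^{w}\qs(\bX\bbeta+\sigma_{2}{\bf z})$ and $\varrho=\sigma_{1}/\sigma_{2}$. By concavity of the minimum, $e^{w}\tilde q^{\star}_{\theta}(\bX\bbeta+\sigma_{1}{\bf z})\geq U_{\varrho}\psi({\bf z})$. Therefore
\begin{equation}\label{eqn:borell}
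\|e^{w}\tilde q^{\star}_{\theta}\|_{a_{1}}\geq\|e^{w}\qs\|_{a_{2}}\quad\mbox{if }\sigma_{1}^{2}(1-a_{1})=\sigma_{2}^{2}(1-a_{2})>0,
\end{equation}
with the left norm taken at variance $\sigma_{1}^{2}$, and the right norm at variance $\sigma_{2}^{2}$.

For part (a), take $(\sigma_{1}^{2},\sigma_{2}^{2})=(\sigma^{2},(1+\epsilon)\sigma^{2})$ and $(a_{1},a_{2})=(-\epsilon,0)$. For a finite subset of $\Theta$, let $q$ be the rule of Lemma \ref{lm:maximin} of order $0$ at variance $\sigma_{2}^{2}$. By (\ref{eqn:borell}), $E_{\theta}(e^{w}\tilde q^{\star}_{\theta})^{-\epsilon}\leq\exp\{\epsilon H^{w}_{\bX}(\sigma_{2}^{2})\}$ on the subset. Lemma \ref{lm:compact} and Markov's inequality complete the proof.

For part (b), take $(\sigma_{1}^{2},\sigma_{2}^{2})=((1-\epsilon)\sigma^{2},\sigma^{2})$ and $(a_{1},a_{2})=(0,\epsilon)$. If the infimum equals $\delta>0$, then $\|e^{w}\qs\|_{\epsilon}\geq\delta^{1/\epsilon}\exp\{u-H^{w}_{\bX}(\sigma_{1}^{2})\}$ for all $\theta$. By concavity, this remains true after averaging out any randomization. Now (\ref{eqn:borell}) and Lemma \ref{lm:balance}(b) give
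$$H^{w}_{\bX}(\sigma_{1}^{2})\leq\sup_{\theta}\{E_{\theta}\log(1/\tilde q^{\star}_{\theta})-w(\theta)\}\leq H^{w}_{\bX}(\sigma_{1}^{2})-u+\epsilon^{-1}\log(1/\delta),$$
so that $\delta\leq e^{-\epsilon u}$. The bounds on $N_{\bX}$ follow as in Corollary \ref{cor:list}. \qed

\subsection{Proof of Theorem \ref{thm:gram} and Theorem \ref{thm:nested}}\label{sec:ProofEval}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
We use Gaussian interpolation, as in \cite{Chatterjee}. Let $\eta$ be the asserted bound. It suffices to compare $H_{\pi}$ for a fixed prior, and we restrict $\Theta$ to its support. Let $K$ be the matrix with entries $\bbeta_{1}'\bX'\bX\bbeta_{2}/\sigma^{2}$, indexed by $\Theta$, and define $\widetilde K$ similarly. Take $W\sim N({\bf 0},K)$ and $m_{\theta}=\pi_{\theta}\exp(W_{\theta}-K_{\theta\theta}/2)$. A change of measure to $\by\sim N({\bf 0},\sigma^{2}{\bf I})$ gives
$$H_{\pi}=E\{G_{0}(m)-G(m)\},\qquad G(m)=\sum_{k}\ell_{k}(m)\log\ell_{k}(m),$$
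where $G_{0}(m)=(\sum m_{\theta})\log(\sum m_{\theta})$ is the function $G$ for a single group. It is thus enough to show that $EG(m)$ changes by at most $\eta/2$.

Write $\ell^{\star}_{\theta}=\min_{k\in\mA(\theta)}\ell_{k}$. For positive weights $m$ and $\bar m$, inequality (\ref{eqn:alloc}) below and $\log x\leq x-1$ give
$$\sum_{\theta}\bar m_{\theta}\log\ell^{\star}_{\theta}(m)\leq\sum_{k}\ell_{k}(\bar m)\log\ell_{k}(m)\leq G(\bar m)+\sum_{\theta}(m_{\theta}-\bar m_{\theta}),$$
with equality at $\bar m=m$. Hence $G$ is convex, with the continuous subgradient $(1+\log\ell^{\star}_{\theta}(m))_{\theta}$, which is therefore its gradient. By Lemma \ref{lm:balance}(a), $\log\ell^{\star}_{\theta}$ is $1$-Lipschitz in $W$ for the maximum norm.

We may assume that $K$ and $\widetilde K$ are non-singular, by adding a small multiple of the identity to both and passing to the limit. Along the path $(1-t)K+t\widetilde K$, Gaussian integration by parts gives
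$$\frac{d}{dt}EG(m)=\frac12\sum_{\theta,\theta'}(\widetilde K-K)_{\theta\theta'}\,E\left\{m_{\theta}\frac{\partial\log\ell^{\star}_{\theta}}{\partial W_{\theta'}}\right\}.$$
For each $\theta$, the absolute values of the partial derivatives sum to at most one, and $\sum_{\theta}Em_{\theta}=1$. So the derivative is at most $\eta/2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
By Theorem \ref{thm:gram}, replacing $\bX$ by $\sqrt{n}\,\Sg^{1/2}$ changes the entropy by $O_{P}(\tau^{2}\sqrt{\log p/n})=o_{P}(\log p)$. For the latter design, the permutations preserving the nested partitions act transitively on $\Theta$ and leave $H_{\pi}$ unchanged. By concavity, the uniform prior is least favourable.

Let $j_{0}$ be the active covariate, and let $R_{l}$ be its conditional entropy given $\by$ and its cell at level $l$. By the chain rule, the screening entropy is $R_{h}-R_{g}$. We show that
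\begin{equation}\label{eqn:Rl}
0\leq R_{l}-\max_{i\leq l}c_{i}\leq\log(h+1)+\tau\sqrt{2\log(h+1)}.
\end{equation}

Given the cell at level $i$, the mutual information between $j_{0}$ and $\by$ is at most half the total variance of the mean vector of $\by/\sigma$. This is at most $\tau^{2}(1-\rho_{i})/2$, as all correlations within the cell are at least $\rho_{i}$. Thus $R_{l}\geq R_{i}\geq c_{i}$ for $i\leq l$.

For the upper bound, the likelihood of $j$ is proportional to $e^{\tau Y_{j}}$, where $Y_{j}=\tau\Sg_{jj_{0}}+Z_{j}$ and $(Z_{j})\sim N({\bf 0},\Sg)$. Hence $R_{l}=E\log\sum_{j}\exp\{\tau(Y_{j}-Y_{j_{0}})\}$, where the sum is over the cell of $j_{0}$ at level $l$. As in the model of \cite{Derrida}, write $Z_{j}$ as a sum of independent normal variables, one for each cell containing $j$. A cell at level $i$ has variance $\rho_{i}-\rho_{i+1}$, with $\rho_{h+1}=0$.

Condition on the variables of the cells containing $j_{0}$. If $j$ first shares a cell with $j_{0}$ at level $i$, then $Z_{j}-Z_{j_{0}}=V_{j}-V^{(i)}$. Both terms are $N(0,1-\rho_{i})$; the first is independent of the conditioning and the second is determined by it. By Jensen's inequality,
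$$R_{l}\leq E\log\sum_{i\leq l}\exp(c_{i}-\tau V^{(i)}).$$
Since $E\max_{i}(-V^{(i)})\leq\sqrt{2\log(h+1)}$, this proves (\ref{eqn:Rl}), and hence the formula for the entropy. Multiplying $\sigma^{2}$ by $1\pm\epsilon$ changes the formula by $O(\epsilon\log p)$. The claim for $N_{\bX}$ follows from Theorem \ref{thm:normal}, since $\epsilon$ is arbitrary.
\end{proof}

\section{Supplement}\label{sec:Supp}

\subsection{Proof of Lemma \ref{lm:balance}}

{\it Part (a).} An allocation minimizing $\sum_{k}\ell_{k}^{2}$ exists by compactness. It is balanced, since otherwise a small transfer to a less loaded group would reduce the sum.

Let $\ell$ and $\bar\ell$ be the loads of balanced allocations of weights $m\leq\bar m$. Suppose that $\ell_{k}>x>\bar\ell_{k}$ for some $k$ and $x$. Then the set $S=\{j:\ell_{j}>x\geq\bar\ell_{j}\}$ is non-empty. Take any $\theta$ which gives weight to $S$ in the first allocation. By balance, $\ell_{j}>x$ for all $j\in\mA(\theta)$. Also, $\mA(\theta)$ contains a group with $\bar\ell_{j}\leq x$, so in the second allocation $\theta$ gives weight only to such groups. Thus all of $\bar m_{\theta}$ goes to $S$. It follows that $\sum_{j\in S}\ell_{j}\leq\sum_{j\in S}\bar\ell_{j}$, contradicting the definition of $S$.

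This proves monotonicity, and the case $m=\bar m$ proves uniqueness. Homogeneity follows by scaling an allocation. For arbitrary $m$ and $\bar m$, comparing both with their coordinatewise maximum gives $\sum_{k}|\ell_{k}(m)-\ell_{k}(\bar m)|\leq\sum_{\theta}|m_{\theta}-\bar m_{\theta}|$, which proves continuity.

{\it Part (b).} For any allocation with loads $\ell$, any non-negative vector $q$ and any non-decreasing function $\varphi$,
\begin{equation}\label{eqn:alloc}
\sum_{\theta}m_{\theta}\varphi(\qs)\leq\sum_{k}\ell_{k}\varphi(q_{k}),
\end{equation}
where terms with zero weight are omitted. Equality holds if the allocation is balanced and $q_{k}$ is a non-decreasing function of $\ell_{k}$.

For any selection $J$ and any rule $q$, Gibbs' inequality gives
$$H(J\mid\mD)\leq E\log(1/q_{J})\leq E\log(1/\qs).$$
Now draw $J$ according to a balanced allocation of the posterior, choosing the one of least Euclidean norm for measurability. The conditional law of $J$ given $\mD$ is then the balanced posterior. With this $J$ and this rule, both inequalities are equalities. \qed

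\subsection{Proof of Lemma \ref{lm:models}}

In (a), take $\Lambda=L$. In (b), take $\Lambda=2b|y|/\sigma+b^{2}/2$. Under $P_{\theta}$, this is at most $2b|Z|+3b^{2}$ with $Z$ standard normal. So $\Lambda>(1+u)L$ implies $|Z|>(1+u)\sqrt{2\log(en)}$, an event of probability at most $(en)^{-(1+u)^{2}}\leq e^{-u}/n$.

In (c), let $\bbeta_{1}$ and $\bbeta_{2}$ be the coefficients under $\theta$ and $\theta'$. In the logistic model, $\log(f_{\theta}/f_{\theta'})\leq|\bx'\bbeta_{1}|+|\bx'\bbeta_{2}|$. In the linear model, $\log(f_{\theta}/f_{\theta'})\leq\log(\sigma_{1}/\sigma_{0})+(y-\bx'\bbeta_{2})^{2}/(2\sigma_{0}^{2})$. Under $P_{\theta}$, both bounds are sub-exponential, with norms controlled by $K$, $\sigma_{0}$ and $\sigma_{1}$. This gives (A2). \qed

\subsection{Proof of Lemma \ref{lm:maximin}}

Put $\varphi(x)=x^{a}$ if $a>0$, and $\varphi(x)=\log x$ if $a=0$. Define
$$R_{\theta}(q)=E_{\theta}\varphi(e^{w}\qs),\qquad F(\pi)=\sup_{q}\sum_{\theta}\pi_{\theta}R_{\theta}(q).$$
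The supremum is attained by the Bayes rule $q^{\pi}$ of order $a$ with weights $\nu_{\theta}=\pi_{\theta}e^{aw(\theta)}$. For $a=0$, this is Lemma \ref{lm:balance}(b), and $F(\pi)=E_{\pi}w-H_{\pi}$. For $a>0$, (\ref{eqn:alloc}) and H\"older's inequality give
$$\sum_{\theta}m_{\theta}(\qs)^{a}\leq\sum_{k}\ell_{k}q_{k}^{a}\leq\Big(\sum_{k}\ell_{k}^{1/(1-a)}\Big)^{1-a},$$
with equality for $q^{\pi}$. By Lemma \ref{lm:balance}(a) and dominated convergence, $F$ is finite and continuous. Let $\pi$ minimize it.

Fix $\theta$. For $0<x<1$, let $\pi_{x}$ be the mixture of $\pi$ and the point mass at $\theta$, with weights $1-x$ and $x$. Then
$$F(\pi)\leq F(\pi_{x})\leq(1-x)F(\pi)+xR_{\theta}(q^{\pi_{x}}),$$
so $R_{\theta}(q^{\pi_{x}})\geq F(\pi)$. As $x\downarrow0$, $q^{\pi_{x}}\to q^{\pi}$ pointwise. The integrand is bounded above, so Fatou's lemma gives $R_{\theta}(q^{\pi})\geq F(\pi)$. On the other hand, every rule has $\min_{\theta}R_{\theta}(q)\leq F(\pi)$. \qed

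\subsection{Proof of Lemma \ref{lm:compact}}

By convexity, we may take the rules to be non-randomized. All the $P_{\theta}$ are equivalent to one probability measure $Q$. The rules form a bounded, closed, convex subset of the Hilbert space $L^{2}(Q)^{\kappa}$. Each bound defines a convex subset, which is closed by Fatou's lemma and hence weakly compact. These subsets have the finite intersection property, so they have a common point. \qed

\subsection{Proof of Lemma \ref{lm:sub}}

The proof follows the method of \cite{Gross}, with an entropy bound of the type used by \cite{Wu} for Poisson processes. Here the underlying measure changes with time.

Conditions (i) and (ii) are preserved when a positive constant is added to $\psi$. By monotone convergence, we may therefore assume that $\psi$ is bounded away from zero. For $0\leq x\leq t$, put $\psi_{x}=T_{x}\psi$ and $\alpha_{x}=\alpha e^{x}$. The value $\psi_{x}(\omega^{i,z})$ is an average of $e^{-x}\psi(\bar\omega^{i,z})+(1-e^{-x})\psi(\bar\omega^{i,*})$ over deletions $\bar\omega$ of the other entries, and $\psi_{x}(\omega^{i,*})$ is the same average of $\psi(\bar\omega^{i,*})$. So $\psi_{x}$ also satisfies (i) or (ii). Consequently, for fixed $\omega$ and $z\sim P$, the increment
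$$\Delta_{i}=\log\psi_{x}(\omega^{i,z})-\log\psi_{x}(\omega^{i,*})$$
satisfies
\begin{equation}\label{eqn:tail}
P(\Delta_{i}>M+\xi)\leq e^{-\xi/M}/n\quad\mbox{for all }\xi\geq0.
\end{equation}
Under (ii), this is Markov's inequality.

Let $r=r_{0}-x/(4M)$, where $r_{0}$ is $0$ or $c$. Then $|r|\leq1/(4M)$, and $r\neq0$ for $0<x<t$. Put $\Phi(x)=\log\|\psi_{x}\|_{r}$, computed at rate $\alpha_{x}$. The function $\Phi$ is continuous on $[0,t]$, so both claims follow if $\Phi'\geq-7M$ on $(0,t)$.

Write $g=\psi_{x}^{r}$ and $g_{i}=g(\omega^{i,*})$. Below, $E$ is over $\omega$ of rate $\alpha_{x}$ and an independent $z\sim P$. We first differentiate $Eg$ in $x$ with $r$ held fixed. The change of rate contributes $\alpha_{x}\sum_{i}E\{g_{i}(e^{r\Delta_{i}}-1)\}$. Since $\partial_{x}\psi_{x}(\omega)=\sum_{i}\{\psi_{x}(\omega^{i,*})-\psi_{x}(\omega)\}$, the change of $\psi_{x}$ contributes $\alpha_{x}\sum_{i}E\{g_{i}re^{r\Delta_{i}}(e^{-\Delta_{i}}-1)\}$. The sum of the two equals
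\begin{equation}\label{eqn:dt}
r(1-r)\,\alpha_{x}\sum_{i}E\left\{g_{i}\int_{0}^{\Delta_{i}}e^{r\xi}(1-e^{-\xi})\,d\xi\right\}.
\end{equation}

Next, the derivative of $\log\|\psi_{x}\|_{r}$ in $r$ is $\Ent(g)/(r^{2}Eg)$. For a product measure, $\Ent(g)\leq\sum_{i}E\,\Ent_{i}(g)$, where $\Ent_{i}$ is the entropy in the $i$-th entry alone \citep[Theorem 4.10]{BLM}. Further, $\Ent(U)\leq E\{U\log(U/A)-U+A\}$ for every constant $A>0$. Apply this to $\Ent_{i}(g)$ with $A=g_{i}$. A blank entry then contributes nothing, and we get
\begin{equation}\label{eqn:ent}
\Ent(g)\leq r^{2}\,\alpha_{x}\sum_{i}E\left\{g_{i}\int_{0}^{\Delta_{i}}\xi e^{r\xi}\,d\xi\right\}.
\end{equation}
Combining (\ref{eqn:dt}) and (\ref{eqn:ent}), we obtain
$$\Phi'(x)\geq\frac{\alpha_{x}}{Eg}\sum_{i}E\left\{g_{i}\int_{0}^{\Delta_{i}}e^{r\xi}\chi(\xi)\,d\xi\right\},\qquad\chi(\xi)=(1-r)(1-e^{-\xi})-\frac{\xi}{4M}.$$

As $1-r\geq1/2$, the function $\chi$ has the following three properties.
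\begin{enumerate}
\item For $\xi\leq0$, we have $\chi(\xi)\leq0$, because $1-e^{-\xi}\leq\xi$.
\item For $0\leq\xi\leq M$, we have $\chi(\xi)\geq0$, because $1-e^{-\xi}\geq\xi/(1+\xi)\geq\xi/(2M)$.
\item For $\xi>M$, we have $\chi(\xi)\geq\chi(M)-(\xi-M)/(4M)\geq-(\xi-M)/(4M)$.
\end{enumerate}
So the integral is non-negative whenever $\Delta_{i}\leq M$. By (\ref{eqn:tail}) and $r\leq1/(2M)$, its expectation over $z$ is at least
$$-\frac{1}{4Mn}\int_{0}^{\infty}\xi\,e^{(M+\xi)/(2M)}e^{-\xi/M}\,d\xi=-\frac{\sqrt{e}\,M}{n}.$$
Finally, $\alpha_{x}Eg_{i}\leq(1-\alpha_{x})Eg_{i}\leq Eg$, because $\alpha_{x}\leq1/2$. Summing over the $4n$ entries gives $\Phi'(x)\geq-4\sqrt{e}\,M\geq-7M$. \qed

\end{document}
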